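# Turning Any Strength Into a Weakness: Backdoors Are Complete for Black-Box Watermarking

Claude

*Autonomous unpublished manuscript*

## Abstract

A persistent backdoor in a machine learning model can serve as a watermark: the owner counts how often a suspect model gives the planted answers on a secret trigger set. A verifier could do much more than count. It could query adaptively, consult the original model and apply any statistical test. We ask whether this freedom makes watermarks harder to remove.

We prove that it does not, for marks of small distortion and adversaries that are limited in information but not in time. On every learning task, any black-box watermark implies a trigger-set watermark that tolerates the same amount of modification, up to an arbitrarily small loss. The original scheme need only resist adversaries without labeled data. The new one is perfectly undetectable and resists label queries and repeated public verification. The proof determines exactly how much a stolen model must be changed before no such watermark can trace it. Against polynomial-time adversaries, the equivalence fails under cryptographic assumptions.

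## 1 Introduction

Trained models are costly to produce and easy to copy. Adi, Baum, Cisse, Pinkas and Keshet [1] proposed to protect them with backdoors. They defined *strong backdoors*, which cannot be removed without destroying the model, and showed that these yield watermarks. They also suggested that the resemblance between the two primitives is no accident.

Their theorem goes in one direction, and it assumes that strong backdoors exist. Many concrete schemes have since been broken [14], and such failures have two possible explanations. Trigger sets might be the wrong tool, in which case a better verifier would help. Or the task might admit no watermark at all. To tell these apart we need a converse to the theorem of [1]. We also need an answer to a problem left open there: how much must a model be changed before its owner loses the ability to claim it?

Adi et al. describe two ways to limit the adversary. They bound its running time, and remark that one could instead bound its access to the ground truth. We settle the converse in both models.

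**Contribution.**

(i) *Backdoors are complete* when time is unbounded (Theorem 1). Suppose a task has any watermark that changes an $\epsilon$ fraction of the predictions and is verified with $q$ queries. Then it has a trigger-set watermark with almost the same robustness. For constant slack, the distortion is $O(\epsilon\sqrt q\,(m+n))$ and verification takes $O(n)$ queries, where $n$ is the security parameter. The adversary may learn any $m$ bits about the ground truth, the original model and the key. The triggers are ordinary inputs, and they contain a strong backdoor.

(ii) *We determine the boundary of ownership* for every task (Corollary 5). It is the error of predicting a model's answer from a slightly and adversarially perturbed copy of that model. For stable networks with Gaussian weights, of any architecture, it is the error of guessing the model blindly (Theorem 6).

(iii) *We show where the equivalence stops.* The factor $\sqrt q$ cannot be improved (Proposition 7). Against polynomial-time adversaries, some task has a watermark but no trigger-set watermark (Proposition 8).

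Results (i) and (ii) are information-theoretic. They replace the given marking algorithm by a new one, which we do not claim to be efficient.

**Previous And Concurrent Work.** The closest work is by Christiano et al. [7]. They study the detection of one random trigger and show that, for the worst function and distribution, it is governed by the VC dimension. The idea of hiding a trigger by making it look like a fresh input appears there. Głuch et al. [10] use the minimax theorem to show that every task has a watermark, an adversarial defense or a transferable attack. Their watermarks are by definition inputs on which stolen models err. Neither work compares trigger sets with general verifiers or determines the optimal robustness.

Goldwasser et al. [12] remove backdoors from Fourier-heavy, linear and polynomial tasks by making the output nearly canonical. Our attack has the same goal for a general task. Undetectable backdoors were constructed in [4, 11]. Watermarks have been proved unremovable under bounded weight changes [2] and under a Gaussian model of the adversary's uncertainty [6]. We know of no earlier reduction from general watermarks to backdoors.

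## 2 Definitions and Models

### 2.1 Machine Learning

Let $D$ and $L$ be finite sets of inputs and labels, and let $\mathcal D$ be a distribution on $D$. A *model* is a function $D\to L$. The distance between two models is
$$d(M,N)=\Pr_{x\sim\mathcal D}[M(x)\ne N(x)].$$
A *task* consists of $\mathcal D$ and a joint distribution of the ground truth $f:D\to L$ and the trained model $M$. We write $\Pi$ for the distribution of $M$. These distributions are public and otherwise arbitrary.

Our marked models will also have distribution $\Pi$. To release weights, the owner can sample the trainer's weights conditioned on computing the marked function. They reveal nothing beyond that function.

### 2.2 Pliable Tasks

A *predictor* $\Phi$ receives a model $W$ and an input $x$, and outputs a distribution $(\Phi_y(W,x))_{y\in L}$ on labels. It tries to recover $M(x)$ when $W$ is a perturbation of $M$ chosen with knowledge of $x$. For a perturbation size $\rho>0$, put
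$$u_y(M,x)=\min_{W:\,d(W,M)\le\rho}\Phi_y(W,x),\qquad e_\Phi(M)=1-\mathbb E_{x\sim\mathcal D}\,u_{M(x)}(M,x).$$
This is the usual adversarial risk, except that the model is perturbed instead of the input.

We call a task **$(\rho,\eta,\delta)$-pliable** if every predictor satisfies
$$\Pr_{M\sim\Pi}[e_\Phi(M)\le\eta]\le\delta .$$
Pliability is preserved when $\rho$ grows or $\eta$ shrinks. Parities under the uniform distribution are not pliable for $\rho<1/4$ and $\delta<1$, since decoding to the nearest parity has error zero. Section 5.2 gives a broad class of pliable tasks.

### 2.3 Two Inequalities

**(M)** If $X\ge0$ and $\mathbb EX\le\eta-\gamma$, where $0<\gamma\le\eta\le1$, then $\Pr[X\le\eta]\ge\gamma$. This follows from Markov's inequality.

**(H)** Suppose that, conditioned on the past, each $Z_i$ has nonnegative mean and lies in an interval of length $c$. Then $\Pr[\sum_{i\le t}Z_i\le-\gamma t]\le e^{-2\gamma^2t/c^2}$. This is the Azuma–Hoeffding inequality.

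## 3 Defining Watermarking

A watermarking scheme consists of two randomized algorithms.

- $\mathtt{Mark}(f,M)$ outputs a marked model $\hat M$ and a key $\mathsf{mk}$.
- $\mathtt{Verify}^N(\mathsf{mk})$ makes at most $q$ adaptive queries to a model $N$, and accepts or rejects.

Unlike [1], we merge key generation into marking, so the key may contain $f$ and $M$.

A random model is *innocent* if it is computed from $(f,M)$ and independent coins. An *$m$-bit adversary* receives all of $\hat M$, asks $m$ adaptive yes/no questions about $(f,M,\mathsf{mk})$, and outputs a model $\tilde M$. Its time is unlimited. This covers fine-tuning, pruning and distillation, with each ground-truth label costing $\lceil\log_2|L|\rceil$ bits.

A scheme has **distortion $\epsilon$, radius $\eta$ and error $\delta$** against a class of adversaries if it has the following properties.

- *Functionality-preserving:* $\Pr[d(M,\hat M)>\epsilon]\le\delta$.
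- *Soundness:* every innocent model is accepted with probability at most $\delta$.
- *Unremovability:* for every adversary in the class,
$$\Pr[\,d(\tilde M,M)\le\eta\text{ and }\tilde M\text{ is rejected}\,]\le\delta .$$

Throughout, $\epsilon>0$, $q\ge1$ and $\eta\le1$. Measuring the radius from $f$ instead of $M$ changes it by at most the error of $M$. Soundness concerns honestly generated keys; we return to dishonest claimants in Section 4.3. We omit the commitment layer of [1].

In a **trigger-set scheme**, the key is a list of pairs $(x,y)$. The verifier tests the list, or a random sample from it, and accepts if the fraction of pairs with $N(x)\ne y$ is at most a fixed threshold. The scheme is **perfectly hidden** if $\hat M\sim\Pi$ and, conditioned on $\hat M$, the listed inputs are independent samples from $\mathcal D$.

## 4 Backdooring From Watermarking

**Theorem 1.** *Suppose a task has a $q$-query watermarking scheme with distortion $\epsilon$, radius $\eta$ and error $\delta$ against $0$-bit adversaries. Let $m\ge0$, $n\ge1$ and $0<\gamma\le\eta/9$, and suppose that*
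$$\epsilon':=66\,\epsilon\sqrt q\,(m+n)/\gamma^3\le\gamma .$$
*Then the task has a perfectly hidden trigger-set scheme with $\lceil n/\gamma^2\rceil$ queries, distortion $\epsilon'$, radius $\eta-9\gamma$ and error $5\delta/\gamma^2+3e^{-n}$ against $m$-bit adversaries.*

The proof has two halves. A good predictor can be smoothed into an attack whose answers barely depend on the mark, so a task with any watermark is pliable. On a pliable task, the owner can resample the model's answer at a random input while changing little else and preserving the distribution $\Pi$. Repeating this step plants labels that no innocent model can guess, at inputs that the marked model does not reveal.

### 4.1 From Watermarks to Pliability

Fix $\rho$ and a predictor $\Phi$. We smooth $\Phi$ by a form of Lipschitz extension, which gives stability in the spirit of private prediction [8]. Let $\alpha(s)$ equal $0$ for $s\le\rho/2$, equal $\pi/2$ for $s\ge\rho$, and be linear in between. Define
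$$a_y(W,x)=\max_{V}\sqrt{u_y(V,x)}\,\cos\alpha(d(V,W)),$$
where $V$ ranges over all models.

The maximum is attained at some $V_y$ with $d(V_y,W)\le\rho$. For this choice $u_y(V_y,x)\le\Phi_y(W,x)$, so
$$\sum_y a_y(W,x)^2\le\sum_y u_y(V_y,x)\le1.\tag{1}$$
Add a coordinate $a_*(W,x)\ge0$ that makes $a(W,x)$ a Euclidean unit vector.

**$\mathtt{Clean}(W)$:**

1. Independently for each $x\in D$, draw a symbol $y\in L\cup\{*\}$ with probability $a_y(W,x)^2$.
2. Replace each $*$ by a fixed label and output the resulting model.

**Lemma 2.** *Let $d(W,W')\le\epsilon\le\rho/4$.*

1. *$\mathbb E\,d(\mathtt{Clean}(W'),W)\le e_\Phi(W)$.*
2. *No $q$-query algorithm distinguishes $\mathtt{Clean}(W)$ from $\mathtt{Clean}(W')$ with advantage greater than $5.5\,\epsilon\sqrt q/\rho$, even if it knows $W$ and $W'$.*

*Proof.* Taking $V=W$ in the maximum gives $a_y(W',x)^2\ge u_y(W,x)$. This proves the first claim.

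For the second, fix $x$, drop it from the notation, and put $\Delta=\pi\epsilon/\rho$. Let $V_y$ be the maximizers for $W$ as in (1). Write
$$v_y=u_y(V_y),\qquad \alpha_y=\alpha(d(V_y,W)),\qquad \alpha'_y=\alpha(d(V_y,W')).$$
Then $|\alpha_y-\alpha'_y|\le\Delta$, and
$$a_y(W')\ge\sqrt{v_y}\cos\alpha'_y\ge a_y(W)-\Delta\sqrt{v_y}.$$
By (1), the labels with $a_y(W)>a_y(W')$ contribute at most $\Delta^2$ to $\|a(W)-a(W')\|^2$. Exchanging $W$ and $W'$ gives the same bound for the remaining labels.

For the last coordinate,
$$a_*(W)^2=\Big(1-\sum_yv_y\Big)+\sum_yv_y\sin^2\alpha_y,$$
and $a_*(W')^2$ is at most the same expression with $\alpha'_y$ in place of $\alpha_y$. The Euclidean triangle inequality gives $a_*(W')\le a_*(W)+\Delta$, and the reverse bound follows by symmetry. Hence $\|a(W)-a(W')\|^2\le3\Delta^2$, that is,
$$\langle a(W),a(W')\rangle\ge1-\tfrac32\Delta^2\ge0.$$

Now fix the algorithm's coins. We may assume that it never repeats a query and that it sees the symbols $*$. Let $p,p'$ be its two transcript distributions. After any history, the distributions of the next answer have Hellinger affinity at least $1-\frac32\Delta^2$. By induction on the queries,
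$$B:=\sum_\tau\sqrt{p(\tau)p'(\tau)}\ge(1-\tfrac32\Delta^2)^q\ge1-\tfrac32q\Delta^2 .$$
The statistical distance is at most $\sqrt{2(1-B)}\le\sqrt{3q}\,\Delta$, and $\pi\sqrt3<5.5$. ∎

**Theorem 3.** *Suppose a task has a $q$-query scheme with distortion $\epsilon$, radius $\eta$ and error $\delta$ against $0$-bit adversaries. Then for $0<\gamma\le\eta$ the task is $(11\epsilon\sqrt q/\gamma,\ \eta-\gamma,\ 5\delta/\gamma)$-pliable.*

*Proof.* Put $\rho=11\epsilon\sqrt q/\gamma$. Fix a predictor $\Phi$ and let $S=\{M:e_\Phi(M)\le\eta-\gamma\}$. The adversary outputs $\tilde M=\mathtt{Clean}(\hat M)$. We compare this with the innocent model $N=\mathtt{Clean}(M)$.

Condition on any $(f,M,\hat M,\mathsf{mk})$ with $M\in S$ and $d(M,\hat M)\le\epsilon$. By Lemma 2 and (M), $d(\tilde M,M)\le\eta$ with probability at least $\gamma$. By Lemma 2, the acceptance probabilities of $\tilde M$ and $N$ differ by at most $\gamma/2$. The adversary therefore wins with conditional probability at least $\gamma/2-\Pr[N\text{ is accepted}]$.

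Averaging and using the three properties of the scheme gives
$$\delta\ge\tfrac\gamma2\,(\Pi(S)-\delta)-\delta .$$
Thus $\Pi(S)\le5\delta/\gamma$. ∎

### 4.2 The Construction

Consider the following zero-sum game. One player chooses a predictor $\Phi$. The other chooses, for each $(M,x)$, a distribution $P(\cdot\mid M,x)$ on the models within distance $\rho$ of $M$. We draw $M\sim\Pi$ and $x\sim\mathcal D$ independently, and then $W\sim P(\cdot\mid M,x)$. The predictor pays
$$\ell(W,x,M)=1-\Phi_{M(x)}(W,x).$$
This is the game of adversarial classification [3, 9] with models and inputs exchanged.

The expected payoff is bilinear on compact convex sets, so the minimax theorem gives a saddle point $(\Phi,P)$. Each strategy is a best response to the other. Hence, whenever the condition has positive probability,
$$\mathbb E[\ell\mid M]=e_\Phi(M),\tag{2}$$
$$\mathbb E[\ell\mid W,x]=\min_y\Pr[M(x)\ne y\mid W,x].\tag{3}$$
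Let $Q(\cdot\mid W,x)$ be the conditional distribution of $M$ given $(W,x)$ in this game. Set $t=\lceil2(m+n)/\gamma^2\rceil$ and $k=\lceil n/\gamma^2\rceil$.

**$\mathtt{Mark}(M)$:**

1. Set $M_0=M$.
2. For $i=1,\dots,t$, draw $x_i\sim\mathcal D$, then $W_i\sim P(\cdot\mid M_{i-1},x_i)$, then $M_i\sim Q(\cdot\mid W_i,x_i)$.
3. Output $\hat M=M_t$ and $\mathsf{mk}=(x_i,\hat M(x_i))_{i\le t}$.

**$\mathtt{Verify}^N(\mathsf{mk})$:**

1. Draw $k$ pairs from $\mathsf{mk}$, uniformly and independently.
2. Accept if $N$ disagrees with at most $(\eta-5\gamma)k$ of them.

**Theorem 4.** *Let the task be $(\rho,\eta,\delta)$-pliable, let $0<\gamma\le\eta/8$, and suppose that $\sigma:=2t\rho\le\gamma$. Then this trigger-set scheme is perfectly hidden. It has distortion $\sigma$, radius $\eta-8\gamma$ and error $\delta/\gamma+3e^{-n}$ against $m$-bit adversaries.*

The main difficulty is soundness. The value of the game controls only an average over models, while we need a guarantee for almost every run. We obtain it by applying (3) forwards in time and (2) backwards, an idea related to the martingale decomposition of Lyons and Zheng [15].

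*Proof.* Write $\hat d(N,N')$ for the fraction of indices $i$ with $N(x_i)\ne N'(x_i)$.

**Correctness.** The model $\hat M$ agrees with every pair and is always accepted.

**Functionality-preserving.** Both $M_{i-1}$ and $M_i$ are within $\rho$ of $W_i$. Hence $d(M_i,\hat M)\le\sigma$ for all $i\ge0$.

**Hiding.** Let $P(W\mid x)=\sum_M\Pi(M)P(W\mid M,x)$. The path $(M_0,x_1,W_1,M_1,\dots,x_t,W_t,M_t)$ has probability
$$\prod_{i=0}^t\Pi(M_i)\ \prod_{i=1}^t\mathcal D(x_i)\,\frac{P(W_i\mid M_{i-1},x_i)\,P(W_i\mid M_i,x_i)}{P(W_i\mid x_i)} .$$
By the symmetry of this expression, the reversed path $(M_t,x_t,W_t,M_{t-1},\dots,x_1,W_1,M_0)$ has the same distribution. In the forward path, the inputs are independent samples from $\mathcal D$ given $M_0$. The same therefore holds given $M_t$, and $M_t\sim\Pi$.

**Soundness.** Let $N$ be innocent. Put $\ell_i=\ell(W_i,x_i,M_i)$ and
$$Z_i=\mathbf 1[N(x_i)\ne M_i(x_i)]-\ell_i,$$
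$$Z'_i=\ell_i-e_\Phi(M_i)+\sigma-\mathbf 1[M_i(x_i)\ne\hat M(x_i)].$$

Condition on $N$ and on the path up to and including $(x_i,W_i)$. Then $N(x_i)$ is fixed and $M_i\sim Q(\cdot\mid W_i,x_i)$. By (3), $Z_i$ has nonnegative conditional mean.

Next, condition only on the reversed path from $M_t$ down to $M_i$. Then $x_i\sim\mathcal D$ and $W_i\sim P(\cdot\mid M_i,x_i)$. By (2) and $d(M_i,\hat M)\le\sigma$, the variable $Z'_i$ has nonnegative conditional mean.

Apply (H) with $c=2$ to the $Z_i$ in increasing order and to the $Z'_i$ in decreasing order. Each sum is at least $-\gamma t$, except with probability $e^{-n}$.

Every $M_i$ has distribution $\Pi$. By pliability and Markov's inequality, at most $\gamma t$ indices have $e_\Phi(M_i)\le\eta$, except with probability $\delta/\gamma$. In that case $\sum_ie_\Phi(M_i)\ge(\eta-\gamma)t$.

Finally, the triangle inequality gives
$$\mathbf 1[N(x_i)\ne\hat M(x_i)]\ge Z_i+Z'_i+e_\Phi(M_i)-\sigma .$$
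Summing over $i$, we obtain
$$\Pr[\hat d(N,\hat M)<\eta-4\gamma]\le\delta/\gamma+2e^{-n}.\tag{4}$$
Outside this event, (H) shows that the verifier accepts with probability at most $e^{-2\gamma^2k}\le e^{-n}$.

**Unremovability.** Fix $\hat M$ and the adversary's coins. There are at most $2^m$ possible outputs, one for each sequence of answers, and the $x_i$ are still independent samples from $\mathcal D$. By (H) and a union bound over the outputs,
$$\Pr[\hat d(\tilde M,\hat M)>d(\tilde M,\hat M)+\gamma]\le2^me^{-2\gamma^2t}\le e^{-n}.\tag{5}$$
Outside this event, $d(\tilde M,M)\le\eta-8\gamma$ implies $\hat d(\tilde M,\hat M)\le\eta-6\gamma$. The verifier then rejects with probability at most $e^{-n}$. ∎

*Proof of Theorem 1.* Apply Theorem 3, and then Theorem 4 with $\eta-\gamma$ and $5\delta/\gamma$ in place of $\eta$ and $\delta$. Since $t\le3(m+n)/\gamma^2$, we have $\sigma\le\epsilon'$. ∎

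### 4.3 Strong Backdoors

A strong backdoor in [1] has wrong labels on all of its triggers. Nearly all of them must persist, and independently chosen trigger sets must rarely meet. Our list contains a backdoor with these properties.

In the setting of Theorem 4, suppose that $d(M,f)\le r$ always, where $r<\eta-5\gamma$. Let $T$ be the sublist on which $\hat M(x_i)\ne M(x_i)=f(x_i)$.

**Size.** Apply (4) to $N=M$, and apply (H) to $\hat d(M,f)$. This gives $|T|\ge(\eta-5\gamma-r)t$, except with probability $\delta/\gamma+3e^{-n}$.

**Multiple Trigger Sets.** All of $T$ lies in the set where $\hat M\ne M$, which has mass at most $\sigma$. An independent run on $M$ meets this set with probability at most $t\sigma$.

**Persistency.** If $d(\tilde M,f)\le r$, then $d(\tilde M,\hat M)\le2r+\gamma$. Outside the event in (5), $\tilde M$ therefore changes at most $(2r+2\gamma)t$ listed answers. Together with the size bound, it keeps the planted wrong label on at least a fraction
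$$1-\frac{2r+2\gamma}{\eta-5\gamma-r}$$
of $T$. For fixed $\eta$, this tends to $1$ as $r,\gamma\to0$.

Wrong labels also limit dishonest claimants, provided the $x_i$ are drawn honestly. By (H), a model of error at most $r$ that is chosen independently of them errs on at most $(r+\gamma)t$ of them, except with probability $e^{-n}$. No choice of wrong labels makes it match more.

### 4.4 From Private to Public Verifiability

A public verification discloses $k$ pairs, which is at most $k\lceil\log_2(|D||L|)\rceil$ bits about the key. Theorem 4 allows this leakage, including the verdict on a model that the adversary chose. The owner can therefore verify in the clear until the budget of $m$ bits is spent, with no zero-knowledge proof. The price is a key of $t$ pairs. If nothing about the key leaks, the owner may draw the $k$ pairs in advance and discard the rest.

## 5 The Boundary of Ownership

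### 5.1 General Tasks

Consider a family of tasks indexed by $n$, and require negligible distortion, as in the construction of [1]. We do not bound the size of the models by a polynomial in $n$, since an adversary with polynomially many questions could then read $M$. Define
$$\eta^*=\sup\{\eta\ge0:\text{ the tasks are }(\rho,\eta,\delta)\text{-pliable for some negligible }\rho,\delta\},$$
with $\eta^*=0$ if the set is empty. All statements are for sufficiently large $n$.

**Corollary 5.** *Let $\eta>0$ be a constant.*

1. *If $\eta>\eta^*$, no scheme with polynomially many queries and negligible distortion and error has radius $\eta$, even against $0$-bit adversaries.*
2. *If $\eta<\eta^*$, one perfectly hidden trigger-set scheme with $O(n)$ queries and negligible distortion and error has radius $\eta$ against all adversaries that learn polynomially many bits.*

*Proof.* For the first claim, apply Theorem 3 with a constant $\gamma<\eta-\eta^*$.

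For the second, choose a constant $\gamma>0$ and negligible $\rho,\delta$ for which the tasks are $(\rho,\eta+8\gamma,\delta)$-pliable. Apply Theorem 4 with $m=\lceil\rho^{-1/4}\rceil$. This exceeds every polynomial, while $\sigma$ and $t\sigma$ are negligible. ∎

This answers the boundary question of [1] in the present model. The optimal radius is $\eta^*$, and trigger sets attain it.

### 5.2 Neural Networks

One upper bound on the radius is immediate. If a fixed model is within $\eta$ of $M$ with probability greater than $2\delta$, then an adversary can simply output it, and no scheme has radius $\eta$ and error $\delta$. For stable networks with Gaussian weights, this blind guess is essentially the best attack. Our use of concentration to force adversarial risk follows [16].

**Theorem 6.** *Let $M=M_w$, where $w$ is standard Gaussian in $\mathbb R^p$ and $w\mapsto M_w$ is any measurable architecture. Let $0<\xi<1/|L|$ and $R=2\sqrt{2\ln(2/\xi)}$. Suppose that:*

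1. *with probability at least $1-\xi/2$, every $w'$ with $\|w-w'\|\le R$ satisfies $d(M_w,M_{w'})\le\rho$;*
2. *every fixed model $N$ satisfies $\Pr[d(N,M)\le\eta]\le\delta$.*

*Then for $0<\gamma\le\eta/2$ the task is $(\rho,\ \eta-2\gamma,\ (\delta+|L|\xi)/\gamma)$-pliable.*

The distance $R$ does not depend on the number of weights, whereas $\|w\|$ is about $\sqrt p$. Under its conditions on $\gamma$ and $\sigma$, Theorem 4 now gives radius $\eta-10\gamma$. A derived model thus either carries the watermark or is hardly better than a blind guess.

*Proof.* By Gaussian isoperimetry [5], if a set has measure at least $e^{-r^2/2}$, then its $2r$-neighborhood has measure at least $1-e^{-r^2/2}$. Together with the first assumption, this gives, for every set $A$ of models,
$$\Pi(A)\ge\xi\quad\Longrightarrow\quad\Pr[d(M,A)\le\rho]\ge1-\xi .\tag{6}$$

Fix a predictor $\Phi$ and an input $x$. Let $b_y(x)$ be the largest number for which $A_y=\{M:u_y(M,x)\ge b_y(x)\}$ has mass at least $\xi$. Then $\Pr[u_y(M,x)>b_y(x)]<\xi$.

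By (6) and $|L|\xi<1$, some model $W$ is within $\rho$ of every $A_y$. It satisfies $\Phi_y(W,x)\ge b_y(x)$ for all $y$, so $\sum_yb_y(x)\le1$. Hence there is a random model $N$, independent of $M$, with $\Pr[N(x)=y]\ge b_y(x)$ for all $x$ and $y$.

Let $c(M)=\Pr_x[\exists y:u_y(M,x)>b_y(x)]$. Then $\mathbb E\,c(M)\le|L|\xi$, and
$$\mathbb E_N\,d(N,M)\le e_\Phi(M)+c(M).$$
If $e_\Phi(M)\le\eta-2\gamma$ and $c(M)\le\gamma$, then (M) gives $\Pr_N[d(N,M)\le\eta]\ge\gamma$. By the second assumption, such models $M$ have mass at most $\delta/\gamma$. Those with $c(M)>\gamma$ have mass at most $|L|\xi/\gamma$. ∎

## 6 Conclusion and Future Work

Against adversaries with unbounded time, black-box watermarking with negligible distortion and backdooring are possible on the same tasks and up to the same radius. A single property of the task, pliability, decides both.

Two questions remain. The first is to identify the practical architectures for which the resampling step can be carried out efficiently. The second concerns marks of large distortion. Appendix A.1 shows that the factor $\sqrt q$ is necessary when verification uses few triggers. We do not know whether it can be avoided by testing $\mathrm{poly}(q)$ triggers.

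## References

[1] Y. Adi, C. Baum, M. Cisse, B. Pinkas, J. Keshet. Turning your weakness into a strength: Watermarking deep neural networks by backdooring. USENIX Security, 2018.

[2] A. Bansal et al. Certified neural network watermarks with randomized smoothing. ICML, 2022.

[3] A. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.

[4] A. Bogdanov, A. Rosen, N. Vafa. Statistically undetectable backdoors in deep neural networks. ICML, 2026.

[5] C. Borell. The Brunn–Minkowski inequality in Gauss space. Inventiones Mathematicae, 1975.

[6] M. Christ, S. Gunn, T. Malkin, M. Raykova. Provably robust watermarks for open-source language models. arXiv:2410.18861.

[7] P. Christiano, J. Hilton, V. Lecomte, M. Xu. Backdoor defense, learnability and obfuscation. ITCS, 2025.

[8] C. Dwork, V. Feldman. Privacy-preserving prediction. COLT, 2018.

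[9] N. García Trillos, M. Jacobs, J. Kim. The multimarginal optimal transport formulation of adversarial multiclass classification. JMLR, 2023.

[10] G. Głuch, B. Turan, S. G. Nagarajan, S. Pokutta. The good, the bad and the ugly: Meta-analysis of watermarks, transferable attacks and adversarial defenses. NeurIPS, 2025.

[11] S. Goldwasser, M. P. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. FOCS, 2022.

[12] S. Goldwasser, J. Shafer, N. Vafa, V. Vaikuntanathan. Oblivious defense in ML models: Backdoor removal without detection. STOC, 2025.

[13] R. Goyal, S. Kim, N. Manohar, B. Waters, D. Wu. Watermarking public-key cryptographic primitives. CRYPTO, 2019.

[14] N. Lukas, E. Jiang, X. Li, F. Kerschbaum. SoK: How robust is image classification deep neural network watermarking? IEEE S&P, 2022.

[15] T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Astérisque 157–158, 1988.

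[16] S. Mahloujifar, D. Diochnos, M. Mahmoody. The curse of concentration in robust learning: Evasion and poisoning attacks from concentration of measure. AAAI, 2019.

[17] A. Sahai, B. Waters. How to use indistinguishability obfuscation: Deniable encryption, and more. STOC, 2014.

## A Supplementary Material

### A.1 The Factor $\sqrt q$ Is Necessary

**Proposition 7.** *For every large $n$ and odd $s\ge200n$, there is a task with the following properties against $0$-bit adversaries.*

1. *It has a scheme with distortion $\epsilon=2n/s$, radius $1/20$, error $e^{-\Omega(n)}$ and $q=O(ns^2)$ queries.*
2. *Every $q'$-query scheme with radius $1/25$ and error below $1/250$ has distortion $\Omega(1/\sqrt{q'})$.*

Fix $n$ and let $s$ grow. Then $\epsilon\sqrt q$ stays bounded, while the distortion of $O(n)$-query schemes stays bounded away from zero. So $\sqrt q$ in Theorem 1 cannot be replaced by $o(\sqrt q)$.

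*Proof.* Let $K=2^ns^2$, choose $\theta\in[K]^{s^2}$ uniformly, and let $f=M=M_\theta$ have two kinds of input.

- With probability $1/100$, the input is a set $J\subseteq[s^2]$ containing each index independently with probability $1/s$. Its label is $(\theta_i)_{i\in J}$.
- Otherwise, the input is a uniform matrix $z\in\{\pm1\}^{s^2\times K}$. Its label is the sign of $\sum_iz_{i,\theta_i}$.

The sum is odd and takes each value with probability at most $1/s$. So its absolute value is at most $2j$ with probability at most $2j/s$. If $\theta$ and $\theta'$ differ in $j$ places, it follows that
$$(1-e^{-j/s})/100\le d(M_\theta,M_{\theta'})\le2j/s .$$

**Lower bound.** Take $\rho=10^{-5}$ and predict with the model $M_{\theta'}$ nearest to $W$. Then $d(M_\theta,M_{\theta'})\le2\rho$, which forces $j\le s/400$. The prediction is right on every matrix whose sum exceeds $2\lfloor s/400\rfloor$ in absolute value. Hence $e_\Phi(M_\theta)\le1/100+1/200$ for all $\theta$. Apply Theorem 3 with $\eta=1/25$ and $\gamma=1/50$. It shows that the distortion must exceed $10^{-5}/(550\sqrt{q'})$.

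**The scheme.** Choose $n$ indices independently and uniformly, and resample $\theta$ at those indices to obtain $\hat\theta$. Release $M_{\hat\theta}$. Read a suspect model on matrices as a function $h$ with values in $\{-1,0,1\}$, using $0$ for all other labels. Put $c_i=\mathbb E[h(z)z_{i,\hat\theta_i}]$.

With $O(ns^2)$ queries, the verifier estimates $c_i$ at all chosen indices to within $1/(200s)$, except with probability $e^{-n}$. It accepts if some estimate is at least $1/(40s)$.

**Soundness.** By Bessel's inequality, at most $2500s^2$ entries of $z$ have correlation $1/(50s)$ or more with a fixed $h$. The resampled values hit one of them with probability at most $2500n2^{-n}$.

**Unremovability.** A model within $1/20$ of $M$ differs from $\hat M$ on less than $1/16$ of the matrices. Let $S=s^{-1}\sum_iz_{i,\hat\theta_i}$. Since $\mathbb ES^2=1$ and $\mathbb ES^4\le3$, Hölder's inequality gives $\mathbb E|S|\ge1/\sqrt3$. By Cauchy–Schwarz,
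$$\frac1s\sum_ic_i=\mathbb E[hS]\ge\frac1{\sqrt3}-2\sqrt{\frac1{16}}>\frac1{14}.$$
Let $G=\{i:c_i\ge1/(28s)\}$. The indices outside $G$ contribute at most $s/28$ to $\sum_ic_i$. Since $\sum_ic_i^2\le1$, we get $\sqrt{|G|}\ge s/28$. The chosen indices are independent of $\hat\theta$, so they all miss $G$ with probability at most $e^{-n/784}$. ∎

### A.2 Polynomial-Time Adversaries

In this section, models are polynomial-size circuits, and adversaries run in polynomial time with an oracle for $f$. We use a task whose answers can be checked but not computed, based on the signatures of Sahai and Waters [17]. Marking by withholding part of a key follows Goyal et al. [13].

**Proposition 8.** *Assume that indistinguishability obfuscation and injective one-way functions exist. Then some task has an efficient black-box scheme with radius $1/2$ and negligible distortion and error. The same task has no trigger-set scheme with polynomially many queries, negligible distortion and error, and constant positive radius.*

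*Proof.* Let $g$ be an injective one-way function. Let $F_K:\{0,1\}^{2n}\to\{0,1\}^n$ be the Goldreich–Goldwasser–Micali tree-based pseudorandom function. We use its standard puncturing property. For $x^*$ fixed in advance, the seeds adjacent to the path to $x^*$ determine all seeds off that path, and $F_K(x^*)$ is pseudorandom given them.

Let $C$ be an obfuscation of a suitably padded circuit for $x\mapsto g(F_K(x))$. Take $\mathcal D$ uniform on $\{0,1\}^{2n}$ and $f=M=F_K$ for a random $K$. On polynomially many additional inputs of probability zero, $f$ and $M$ spell out $C$.

**The scheme.** Choose uniform prefixes $p_1,\dots,p_n\in\{0,1\}^n$. The marked circuit contains $C$ and the seeds of subtrees that cover exactly the other prefixes. It answers $0^n$ under the chosen prefixes, so the distortion is at most $n2^{-n}$. The verifier knows $K$ and draws uniform suffixes $s_j$. It accepts if the suspect is wrong on every $(p_j,s_j)$ and right on at least $n/4$ of $n$ fresh inputs.

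**Soundness.** For an innocent model, all these inputs are uniform and independent. If its accuracy is at least $1/8$, it passes the first test with probability at most $(7/8)^n$. Otherwise it passes the second with probability at most $e^{-n/32}$.

**Unremovability.** A model with accuracy at least $1/2$ fails the second test with probability at most $e^{-n/8}$. It remains to show, for each $j$, that $\tilde M$ is right at $x^*=(p_j,s_j)$ only with negligible probability.

Sample $x^*$ at the start. Since $s_j$ is independent of the adversary's view, it queries $x^*$ with negligible probability, and we abort if it does. Replace $C$ by an obfuscation of the equivalent circuit that holds the key punctured at $x^*$ and the value $v=g(F_K(x^*))$. Then replace $F_K(x^*)$ by a uniform string. Both changes are computationally indistinguishable.

The marked circuit and all oracle answers can now be computed from the punctured key and $v$. The event $g(\tilde M(x^*))=v$ therefore inverts $g$, and has negligible probability.

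**No trigger sets.** Given any marked model $\hat M$, the adversary reads $C$ from the oracle and draws a uniform $r\in\{0,1\}^n$. Its model returns $\hat M(x)$ if $g(\hat M(x))=C(x)$, and $r$ otherwise. On the additional inputs it returns the true values. Then $d(\tilde M,M)\le d(\hat M,M)$.

Since $g$ is injective, every answer of $\tilde M$ is either $M(x)$ or $r$. Except with negligible probability, $r$ differs from all tested labels, and then $M$ satisfies every tested pair that $\tilde M$ satisfies. Since $M$ is innocent, $\tilde M$ is accepted with negligible probability. ∎
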